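# Compositional Capabilities of Wide Gated Linear Networks: An Exact Characterization and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that sees only the final outputs of composed functions may learn to compose them, or it may memorize them. We determine which happens when each task token selects its own weight matrix. The network starts from a Gaussian initialization and is trained with cross-entropy on complete tables of composed bijections. For a fixed training set of equal-length prompts and large width $d$, we show that:

1. with linear modules, gradient flow learns a composition with a width-independent margin exactly when its prompt is, in the free group, an alternating product of training prompts and their inverses; on any other fixed prompt, the output stays nearly uniform until time $\exp(d^c)$;
2. the negative half of this statement extends to smooth odd or mean-centered activations, for any fixed number of gradient steps; and
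3. for random prompts with a fixed number $L\ge3$ of positions and $N\to\infty$ choices per position, the set of these alternating products jumps from a vanishing fraction of all prompts to all of them at $\sqrt{(L-2)^{L-2}/(L-1)^{L-1}}\;N^{L/2}$ training prompts.

With intermediate outputs, the same linear network needs only $O(N\log N)$ training prompts.

## 1 Introduction

Ramesh et al. (2023) train Transformers to compose bijections named by task tokens. When the training data include intermediate outputs (the *step-by-step* format), a few dozen compositions yield thousands of new ones. When the data contain only final outputs (the *direct* format), the models largely memorize.

A coupon-collector model in that work predicts only a factor of $L$ between the two formats. Its authors hypothesize that optimization explains the rest of the gap: compositional weights exist, but gradient descent prefers weights that memorize. This raises the question we address: *given a set of training compositions, which other compositions does gradient training produce?*

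We answer it for a model abstracted from their construction for direct prompts. There, attention selects a task token, and the token switches on one block of a feed-forward layer, which acts linearly on the current state. We take the selection as given and train all remaining weights. Our contributions are as follows.

- **An exact description of the learned capabilities.** A wide linear network trained on the prompts $ab$, $a'b$ and $a'b'$ learns $ab'$, because $(ab)(a'b)^{-1}(a'b')=ab'$. Cancellations of this kind account for all of its generalization, whatever the bijections are (Section 4.1). The result holds at finite width for stretched-exponential time, during which the training loss decays like $O(1/t)$.
- **A barrier that survives nonlinearity.** Over any fixed number of steps, wide networks with smooth odd or mean-centered activations learn nothing beyond these cancellations (Section 4.2).
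- **A sharp onset for the explosion of capabilities.** For fixed $L\ge3$ and large $N$, cancellation reaches all $N^L$ compositions once the number of random training prompts passes an explicit multiple of $\sqrt{N^L}$ (Section 4.3). For sufficiently wide linear networks, the two formats therefore differ by a factor of at least $N^{L/2-1-o(1)}$ (Section 4.4).

## 2 Related Work

**Learning compositions.** Wang et al. (2025) and Giapitzakis et al. (2025) prove statistical-query lower bounds for composing permutations. These bounds do not describe what is learned from a given finite training set. Chang et al. (2025) define a set of inputs reachable by substituting equivalent fragments. They find its sample exponent for a two-hop task and show experimentally that it predicts the behavior of Transformers. We derive a boundary of this kind from the training dynamics, at every depth. Gated linear networks were used to study shared representations by Saxe, Sodhani and Lewallen (2022).

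**Wide networks.** We use the feature-learning scaling of Yang and Hu (2021). Chizat et al. (2022) represent the wide limit of an ungated linear network by deterministic operators and prove convergence for any fixed number of steps. Our limit is of the same kind, and we track it at finite width until time $\exp(d^c)$. To do so, we adapt the smoothed-margin argument of Lyu and Li (2020) to an initialization of infinite Hilbert–Schmidt norm.

**Folding and thresholds.** The closure that appears here is computed by the folding procedure of Stallings (1983), and by Angluin's (1982) algorithm for zero-reversible languages. The exponent $1/2$ is familiar from Gromov's random groups (Ollivier, 2004; Antoniuk, Friedgut and Łuczak, 2014). Those results concern the normal closure of random words, whereas we need the subgroup they generate. Fuss–Catalan thresholds also occur for stacked triangulations (Lubetzky and Peled, 2023). Our lower bound uses the intermediate-scale argument of Aizenman and Lebowitz (1988).

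## 3 Formalizing prompts and their closure

Let $\Sigma$ be a finite set of task tokens. Token $a$ names a bijection $g_a$ of $[q]$, where $q\ge2$. Its permutation matrix $G_a$ has ones at the entries $(y,g_a(y))$. A **prompt** is a word $x=x_1\cdots x_k$, and its table is $G_x=G_{x_1}\cdots G_{x_k}$. An identity token, if present, is treated like any other token.

The training set $S$ is a nonempty finite list of prompts of a common length $L$.

**Definition 3.1 (Closure).** The closure $\overline S$ is the set of elements of the free group on $\Sigma$ of the form
$$w^{(1)}(w^{(2)})^{-1}w^{(3)}\cdots(w^{(2j)})^{-1}w^{(2j+1)},\qquad j\ge0,\quad w^{(i)}\in S.$$

If $H$ is the subgroup generated by $\{w'w^{-1}:w,w'\in S\}$, then $\overline S=Hw$ for every $w\in S$.

**Definition 3.2 (Folded graph).** Draw each training prompt as a labeled directed path, so that the paths share only a source and a sink. Whenever two edges have the same label and share a tail or a head, identify them together with their endpoints. The final graph is $\Gamma(S)$.

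We use two standard facts (Stallings, 1983). The graph $\Gamma(S)$ does not depend on the order of the folds. A prompt lies in $\overline S$ if and only if it labels a directed source-to-sink path in $\Gamma(S)$. Note also that folds only identify edges at the same position.

### 3.1 Model and training process

The **gated linear network** of width $d$ has parameters $U\in\mathbb R^{q\times d}$, $V\in\mathbb R^{d\times q}$, and one matrix $W_a\in\mathbb R^{d\times d}$ per token. On prompt $x$ and input $y$, its logits are row $y$ of
$$M(x)=UW_{x_1}\cdots W_{x_k}V.$$
All entries start as independent $\mathcal N(0,1/d)$ variables. The direct-format loss is
$$\mathcal L=-\sum_{w\in S}\sum_{y\in[q]}\log\operatorname{softmax}(M(w)_{y,:})_{g_w(y)}.$$
All parameters follow gradient flow on $\mathcal L$. We write $\Pi=I_q-\mathbf 1\mathbf 1^\top/q$, which commutes with every permutation matrix.

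## 4 Results

We address four questions.

1. Which compositions does training produce?
2. Does a nonlinearity enlarge this set?
3. How many random prompts produce all compositions?
4. How do the two prompt formats compare?

### 4.1 Gradient flow learns exactly the closure

**Theorem 4.1.** *Fix $\Sigma$, $q$, $S$ and a finite set $\mathcal T$ of prompts containing those of $S$. There are a constant $c>0$ and numbers $\alpha_t(x)\ge0$, nondecreasing in $t$ and independent of the width and the bijections, with the following property. For every choice of bijections, with probability tending to one as $d\to\infty$,*
$$\big\|M_t(x)-\alpha_t(x)\,G_x\Pi\big\|_F\le d^{-1/4}\qquad\text{for all }x\in\mathcal T,\quad 0\le t\le\exp(d^c).$$
*Moreover:*

- *(i) $\alpha_t(w)\ge\log(1+t)$ for $w\in S$;*
- *(ii) $\alpha_t(x)>0$ for all $t>0$ if $x\in\overline S$;*
- *(iii) $\alpha_t(x)=0$ for all $t$ if $x\notin\overline S$.*

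*Proof.* See Appendix A. ∎

Thus, throughout $1\le t\le\exp(d^c)$, the training loss is $O(1/t)$ and each test prompt is in one of two states. If $x\in\overline S$, the correct symbol wins on every input, by a margin bounded below independently of $d$. We then say that $x$ is **acquired**. Otherwise every output distribution is within $O(d^{-1/4})$ of uniform, and we say that $x$ is **missed**.

**Corollary 4.2.** *A prompt is missed if its length differs from $L$, or if it uses a token at a position where that token never occurs in $S$.*

*Proof.* Such a prompt labels no source-to-sink path in $\Gamma(S)$. ∎

Ramesh et al. suggest that a direct-format model must learn each function separately for each position. Here this happens even though all positions share the same matrix $W_a$.

### 4.2 Nonlinear modules

Let $\phi$ be twice continuously differentiable, with $\phi''$ polynomially bounded. On input $y$, compute $h_0=\sqrt d\,U_{y,:}$ and $h_l=\sigma(h_{l-1}W_{x_l})$, and output the logits $h_kV/\sqrt d$. We allow two choices of $\sigma$.

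- **Odd:** $\sigma$ applies an odd $\phi$, such as $\tanh$, coordinatewise.
- **Centered:** $\sigma$ subtracts the mean coordinate, applies $\phi$ (for example GELU), and subtracts the mean coordinate again.

**Theorem 4.3.** *Train either network on $S$ by gradient descent, with any fixed step size and any fixed number of steps. For every prompt $x\notin\overline S$, all logits on $x$ converge to zero in probability as $d\to\infty$.*

*Proof.* See Appendix B. ∎

### 4.3 A sharp threshold for the explosion of capabilities

Now give each position $N$ possible tokens, and identify prompts with $[N]^L$. Since folds respect positions, it does not matter whether different positions share tokens.

**Theorem 4.4.** *Fix $L\ge3$ and $\varepsilon\in(0,1)$, and set*
$$\gamma=\frac{(L-1)^{L-1}}{(L-2)^{L-2}},\qquad m^*=\sqrt{N^L/\gamma}.$$
*Let $S$ consist of $m$ independent uniform prompts. As $N\to\infty$:*

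- *(a) if $m\le(1-\varepsilon)m^*$, the expected number of prompts in $\overline S$ is $O(N^{L/2})$;*
- *(b) if $m\ge(1+\varepsilon)m^*$, then $\overline S$ contains all $N^L$ prompts with probability tending to one.*

*Proof.* See Appendix C. ∎

### 4.4 Direct vs. step-by-step training

Fix $L\ge3$ and $q$. Take $N$ large, and then take the width of the linear network sufficiently large in terms of $N$.

**Direct training needs $(1+o(1))m^*$ random prompts.** By Theorems 4.1 and 4.4, almost every composition is missed below this threshold, and every composition is acquired above it.

**Step-by-step training needs at most $\lceil N\log(NL/\delta)\rceil$.** In this format, each intermediate step is a training prompt of length one. With probability at least $1-\delta$, every token appears in the sample. Theorem 4.1 then shows that every token is acquired. Feeding each predicted symbol back into the network computes all compositions, in any order and of any length.

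**The gap comes from training.** There are at most $(q!)^{NL}$ families of bijections. By a union bound, after $\lceil(NL\log q!+\log(1/\delta))/\beta\rceil$ direct-format prompts, every consistent family is correct on a $1-\beta$ fraction of prompts, with probability at least $1-\delta$. The network can represent any such family at every width $d\ge q$. So when $N\ll m\le(1-\varepsilon)m^*$, the data determine almost every answer and the network can express those answers. Gradient flow nevertheless fits the data and misses almost all of them. This proves a version of the memorization hypothesis for this model.

## 5 Conclusion

For wide gated linear networks, compositional generalization is decided by a property of the training prompts alone, and that property has a sharp threshold.

The results do not cover full Transformers: our routing is given, and there is no residual stream. The Transformers of Ramesh et al. are sensitive to the function family and can fail well above our threshold, so other effects matter there.

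Our constants depend on the training set, and margins inside the closure may be small. We do not bound the required width in terms of $N$. We also do not analyze which of the vanishing logits is largest on a missed prompt.

## A Proof of Theorem 4.1

Constants $C,c>0$ may change from line to line. They depend only on $\Sigma,q,S,\mathcal T$.

**Step 1: Moments of the initialization.** A *string* $\xi$ is a start symbol, $\mathsf{in}$ or $\mathsf{out}$, followed by $|\xi|$ letters of the form $a^+$ or $a^-$. No cancellation is performed. Let $[\xi]$ be the corresponding free-group element, and let $G_\xi$ be its permutation matrix.

Evaluate $\xi$ by substituting $U(0)$, $V(0)^\top$, $W_a(0)$ and $W_a(0)^\top$ for $\mathsf{in}$, $\mathsf{out}$, $a^+$ and $a^-$. Multiply the result on the left by $G_\xi^\top$, and call it $X_\xi\in\mathbb R^{q\times d}$. This relabeling, a form of Fell's absorption principle, will remove the bijections from the dynamics. It gives
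$$X_\xi W_a(0)=G_aX_{\xi a^+},\qquad X_\xi W_a(0)^\top=G_a^\top X_{\xi a^-}.\tag{1}$$

Set $\langle\xi,\xi'\rangle=0$ if the start symbols differ. Otherwise, write the letters of $\xi$, followed by those of $\xi'$ reversed and with signs flipped. Let $\langle\xi,\xi'\rangle$ count the noncrossing pairings of this word that match each $a^+$ with an $a^-$. This number is positive exactly when $[\xi]=[\xi']$.

The normalized trace of a word in independent Gaussian matrices and their transposes converges in $L^2$ to this pairing count (Voiculescu, 1991; see Redelmeier, 2014, for real matrices). Since $U(0)$ and $V(0)$ are independent of these matrices, $X_\xi X_{\xi'}^\top\to\langle\xi,\xi'\rangle I_q$ in $L^2$.

We need a version that is uniform over strings. Put $\epsilon=d^{-1/3}$. We claim that for some constant $B\ge3$, with probability tending to one, all initial matrices have operator norm at most 3 and
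$$\|X_\xi X_{\xi'}^\top-\langle\xi,\xi'\rangle I_q\|_F\le\epsilon B^{|\xi|+|\xi'|}\qquad\text{for all }\xi,\xi'.\tag{2}$$

The norm bound is standard. For (2), let $n=|\xi|+|\xi'|$. By Wick's formula and the convergence above, the bias and variance of each entry are polynomials in $1/d$ with nonnegative coefficients and no constant term. Hence $d$ times either quantity is nonincreasing in $d$. At width $n+1$, both are at most $C^{n+1}$, by Gaussian moment bounds for operator norms. So for $d>n$, the mean squared error is at most $C^{n+1}/d$.

There are at most $C^{n+1}$ pairs of total length $n$. For large $B$, Chebyshev's inequality and a union bound give (2) for all $n<d$, with failure probability $O(d^{-1/3})$. For $n\ge d$, (2) follows from the operator-norm bounds. We work on this event from now on.

**Step 2: A flow without labels.** For a formal sum $f=\sum_\xi f_\xi\xi$, define
$$|f|_B=\sum_\xi|f_\xi|B^{|\xi|},\qquad \|f\|^2=\langle f,f\rangle,\qquad X_f=\sum_\xi f_\xi X_\xi.$$
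Use the product weight to define $|\cdot|_B$ on formal sums of pairs of strings. The form $\langle\cdot,\cdot\rangle$ is positive semidefinite, being a limit of Gram matrices. The shifts $f\mapsto fa^\pm$ are adjoint to each other and have $\|\cdot\|$-norm at most 3.

A *state* consists of formal sums $u,v$ and, for each token $a$, a formal sum of pairs $\Delta_a$. Define
$$f\omega_a=fa^++\sum_{\xi,\xi'}\Delta_a(\xi,\xi')\langle f,\xi\rangle\xi',\qquad f\omega_a^*=fa^-+\sum_{\xi,\xi'}\Delta_a(\xi,\xi')\langle f,\xi'\rangle\xi.$$
For a prompt $x$ of length $k$, put
$$h^x_l=u\,\omega_{x_1}\cdots\omega_{x_l},\qquad b^x_l=v\,\omega^*_{x_k}\cdots\omega^*_{x_{l+1}},\qquad\alpha(x)=\langle h^x_l,b^x_l\rangle.$$
The last quantity does not depend on $l$.

Let $r(\alpha)=q/(e^\alpha+q-1)$ and $r_w=r(\alpha(w))$. Starting from $u=\mathsf{in}$, $v=\mathsf{out}$ and $\Delta_a=0$, solve
$$\dot u=\sum_{w\in S}r_wb^w_0,\qquad\dot v=\sum_{w\in S}r_wh^w_L,\qquad\dot\Delta_a=\sum_{w\in S}\ \sum_{l:\,w_l=a}r_w\,h^w_{l-1}\otimes b^w_l.\tag{3}$$
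The vector field is Lipschitz on $|\cdot|_B$-bounded sets, so a local solution exists. Step 4 shows that it is global. This defines $\alpha_t(x)$.

**Step 3: The sign of $\alpha_t(x)$.** At a state with nonnegative coefficients, the vector field has nonnegative coefficients. By Picard iteration, all coefficients stay nonnegative and are nondecreasing. The same therefore holds for $\alpha_t(x)$.

For $w\in S$, we have $\dot\alpha(w)\ge\langle h^w_L,\dot v\rangle\ge r_w\|h^w_L\|^2\ge e^{-\alpha(w)}$. Integrating proves (i).

Write $w^+=w_1^+\cdots w_L^+$ and $w^-=w_L^-\cdots w_1^-$. Coefficientwise, $\dot v\ge r_w\,uw^+$ and $\dot u\ge r_w\,vw^-$. By induction on $j$, at every time $t>0$ the vector $v$ has a positive coefficient on each string
$$\mathsf{in}\;w^{(1)+}w^{(2)-}\cdots w^{(2j+1)+}.$$
The vector $h^x_k$ has coefficient at least one on $\mathsf{in}\,x^+$. If $x\in\overline S$, this string has positive inner product with one of the displayed strings. This proves (ii).

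For (iii), assign a right coset of $H$ to each string as its *type*. The type is $H[\xi]$ if $\xi$ starts with $\mathsf{in}$, and $\overline S[\xi]$ otherwise. Strings of different types are orthogonal.

Consider the closed subspace of states in which $u$ has type $H$, $v$ has type $\overline S$, and each $\Delta_a$ is supported on pairs with types of the form $(K,Ka)$. In such a state, $h^x_l$ has type $Hx_1\cdots x_l$. For $w\in S$, the vector $b^w_l$ has the same type as $h_l^w$, because $\overline S=Hw$. Hence (3) preserves the subspace. It follows that $\alpha_t(x)=0$ unless $Hx=\overline S$, that is, unless $x\in\overline S$.

**Step 4: Growth estimates.** Put
$$D=L+2,\qquad \rho=\|u\|,\qquad \bar r=\sum_wr_w,\qquad \nu=\sum_wr_w\alpha(w),\qquad I(t)=\int_0^t\bar r\rho^L\,ds.$$
View $\Delta_a$ as a Hilbert–Schmidt operator on the Hilbert space defined by $\langle\cdot,\cdot\rangle$. From (3),
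$$\tfrac d{dt}\|u\|^2=\tfrac d{dt}\|v\|^2=2\nu,\qquad\tfrac d{dt}\sum_a\|\Delta_a\|_{HS}^2\le2L\nu.$$
The inequality uses $\langle h^w_{l-1}w_l^+,b^w_l\rangle\ge0$. Thus $\rho\ge1$ is nondecreasing, $\rho\dot\rho=\nu$, and the state has Hilbert norm at most $\sqrt D\rho$. In particular, $\|h^w_l\|\le C\rho^{l+1}$ and $\|b^w_l\|\le C\rho^{L-l+1}$.

Let $Q(t)$ be the maximum of $|h^w_l|_B/\rho^{l+1}$ and $|b^w_l|_B/\rho^{L-l+1}$ over all $w\in S$ and all $l$. Integrating the equation for $\Delta_a$ gives
$$h^w_l(t)=h^w_{l-1}(t)w_l^++\sum_{w',j:\,w'_j=w_l}\int_0^tr_{w'}(s)\,\langle h^w_{l-1}(t),h^{w'}_{j-1}(s)\rangle\,b^{w'}_j(s)\,ds.$$
Bound the inner product using the Hilbert norms. Since $\rho(s)\le\rho(t)$,
$$|h^w_l(t)|_B\le B|h^w_{l-1}(t)|_B+C\rho(t)^{l+1}\int_0^t\bar r\rho^LQ\,ds.$$
The backward vectors satisfy the symmetric bound. Also $|u|_B,|v|_B\le1+\rho(t)\int_0^t\bar r\rho^LQ\,ds$. Therefore $Q\le C+C\int_0^t\bar r\rho^LQ\,ds$, and Grönwall's inequality gives $Q\le Ce^{CI}$. Consequently,
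$$|u|_B,\ |v|_B,\ |\Delta_a|_B\le C\rho\,e^{CI(t)}.\tag{4}$$
Since $\alpha r(\alpha)$ is bounded for $\alpha\ge0$, we have $\rho^2\le1+Ct$. So (4) rules out blow-up, and the solution is global.

We next sharpen these bounds to
$$I(t)\le C+C\log\rho(t),\qquad\rho(t)^D\le C\log(2+t).\tag{5}$$

Let $\ell(\alpha)=\frac q{q-1}\log(1+(q-1)e^{-\alpha})$, so that $\ell'=-r$. In the Hilbert space, (3) is gradient flow for $\mathcal E=\sum_w\ell(\alpha(w))$. We have
$$D\nu=\langle\dot u,u\rangle+\langle\dot v,v\rangle+\sum_a\operatorname{tr}(\omega_a^*\dot\Delta_a).$$
Each $\dot\Delta_a$ has rank at most $|S|L$. The shift part of $\omega_a$ therefore contributes at most $3\sqrt{|S|L}\,\|\dot\Delta_a\|_{HS}$ to the trace. Cauchy–Schwarz now gives
$$D\nu\le\sqrt D(\rho+C)\sqrt{-\dot{\mathcal E}}.$$

Define the smoothed margin $\mu=\ell^{-1}(\mathcal E)\le\min_w\alpha(w)$. By (i), $\mu\ge1$ from some time $t_0$ on. The function $r\circ\ell^{-1}(z)=\frac q{q-1}(1-e^{-(q-1)z/q})$ is subadditive, so $\nu\ge\mu\,r(\mu)$ for $t\ge t_0$. Hence
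$$\frac{\dot\mu}\mu=\frac{-\dot{\mathcal E}}{\mu\,r(\mu)}\ge\frac{D\rho\dot\rho}{(\rho+C)^2}.$$
Integrating gives $\mu\ge c\rho^D$ for $t\ge t_0$.

It follows that $\rho\dot\rho=\nu\ge c\bar r\rho^D$, so $\bar r\rho^L\le C\dot\rho/\rho$. This proves the first bound in (5). It also follows that $\frac d{dt}\rho^D\le C\rho^{2D}e^{-c\rho^D}$, which proves the second. By (4) and (5), the state and its forward and backward vectors all have $|\cdot|_B$-norm $O(\rho^C)$.

**Step 5: An approximate trajectory at width $d$.** Define $\tilde\theta(t)$ by
$$\tilde U=U(0)+\Pi X_{u-\mathsf{in}},\qquad\tilde V^\top=V(0)^\top+\Pi X_{v-\mathsf{out}},$$
$$\tilde W_a=W_a(0)+\sum_{\xi,\xi'}\Delta_a(\xi,\xi')\,X_\xi^\top G_a\Pi X_{\xi'}.$$
Restrict to $t\le\exp(d^c)$. By (5), for small enough $c$, each error $O(\epsilon\rho^C)$ below is $o(d^{-1/4})$. Errors are measured in Frobenius norm.

Induction on the layers, using (1) and (2), gives for $x\in\mathcal T$
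$$\tilde U\tilde W_{x_1}\cdots\tilde W_{x_l}=G_{x_{\le l}}\big[\Pi X_{h^x_l(t)}+(I_q-\Pi)X_{h^x_l(0)}\big]+O(\epsilon\rho^C),$$
$$(\tilde W_{x_{l+1}}\cdots\tilde W_{x_k}\tilde V)^\top=G_{x_{>l}}^\top\big[\Pi X_{b^x_l(t)}+(I_q-\Pi)X_{b^x_l(0)}\big]+O(\epsilon\rho^C).$$
Call the two left-hand sides $F^x_l$ and $E^x_l$. Since $\alpha_0(x)=0$, the logits at $\tilde\theta$ are
$$\tilde M(x)=F^x_l(E^x_l)^\top=\alpha_t(x)G_x\Pi+O(\epsilon\rho^C).\tag{6}$$

At the logits $\alpha G_w\Pi$, the residual $R_w=G_w-\operatorname{softmax}(M(w))$ equals $r(\alpha)G_w\Pi$. A perturbation of the logits of size $z$ multiplies each wrong-class probability by $e^{O(z)}$, and the rows of $R_w$ sum to zero. So at $\tilde\theta$,
$$R_w=r_w\big(G_w\Pi+O(\epsilon\rho^C)\big).$$

The negative gradients with respect to $U$, $V^\top$ and $W_a$ are, respectively,
$$\sum_wR_wE^w_0,\qquad\sum_wR_w^\top F^w_L,\qquad\sum_{w,l:\,w_l=a}(F^w_{l-1})^\top R_wE^w_l.$$
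Substitute the estimates above and use $G_{w_{<l}}^\top G_wG_{w_{>l}}^\top=G_{w_l}$. Comparison with (3) gives
$$\dot{\tilde\theta}=-\nabla\mathcal L(\tilde\theta)+O(\epsilon\bar r\rho^C).\tag{7}$$

Finally, (2) gives $\|\tilde W_a-W_a(0)\|_F^2=(q-1)\|\Delta_a\|^2_{HS}+O(\epsilon\rho^C)$, and similar estimates for $\tilde U$ and $\tilde V$. Thus every matrix in $\tilde\theta$ has operator norm $O(\rho)$.

**Step 6: Stability.** Let $\theta(t)$ be the true flow, and let $z=\|\theta-\tilde\theta\|$ be the Euclidean distance, so $z(0)=0$.

Suppose $z\le\rho^{-L-1}$. On the segment between $\theta$ and $\tilde\theta$, all operator norms are $O(\rho)$, and the training logits are within $O(1)$ of (6). The residuals on this segment are therefore $O(\bar r)$.

Cross-entropy is convex in the logits. So the Hessian of $\mathcal L$ is a positive semidefinite term, plus the residuals contracted with the second derivatives of the logits. The latter term has norm $O(\bar r\rho^L)$. Together with (7), this gives, almost everywhere,
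$$\dot z\le C\bar r\rho^Lz+C\epsilon\bar r\rho^C.$$

Grönwall's inequality and (5) yield $z=O(\epsilon\rho^C)$. For small enough $c$, this is strictly below $\rho^{-L-1}$ throughout $t\le\exp(d^c)$. By continuity, the supposition holds on that whole interval. The logits on $\mathcal T$ are $O(\rho^C)$-Lipschitz along the segment, so (6) also holds for $\theta$. ∎

## B Proof of Theorem 4.3

**Step 1: The limit theorem.** We use the pseudo-Lipschitz Master Theorem of Yang (2020, Appendix E; see also Yang and Hu, 2021). It applies to any fixed computation that starts from independent standard Gaussian vectors and uses:

- multiplication by independent $\mathcal N(0,1/d)$ matrices or their transposes;
- coordinatewise pseudo-Lipschitz maps of earlier vectors and scalars;
- coordinate averages of such maps.

Each vector $f$ is assigned a random variable $Z^f$, and coordinate averages converge almost surely to the corresponding expectations. Coordinatewise maps act directly on the variables $Z$, with scalars replaced by their limits. For a matrix or transposed matrix $A$,
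$$Z^{fA}=\hat Z^{fA}+\sum_{f'}Z^{f'}\;\mathbb E\,\frac{\partial Z^f}{\partial\hat Z^{f'A^\top}},\tag{8}$$
where the sum runs over earlier products $f'A^\top$. The hatted variables are jointly Gaussian and centered, with $\mathbb E\hat Z^{fA}\hat Z^{f'A}=\mathbb EZ^fZ^{f'}$. Families belonging to different $A$, including a matrix and its transpose, are independent of each other and of the initial vectors.

**Step 2: Training as such a computation.** Let $e_y=\sqrt d\,U_{y,:}$ and $o_y=\sqrt d\,V_{:,y}^\top$. For a training example $(w,y)$ with residual vector $R$, put
$$z_l=h_{l-1}W_{w_l},\qquad b_L=\sum_{y'}R_{y'}o_{y'},\qquad b_{l-1}=\delta_lW_{w_l}^\top.$$
Here $\delta_l$ is $b_l$ backpropagated through $\sigma$. In the odd case, $\delta_l=b_l\odot\phi'(z_l)$. In the centered case, $\delta_l=P(Pb_l\odot\phi'(Pz_l))$, where $P$ subtracts the mean.

With step size $\eta$, the example adds $\eta b_0$ to $e_y$, adds $\eta R_{y'}h_L$ to each $o_{y'}$, and adds $\eta h_{l-1}^\top\delta_l/d$ to $W_{w_l}$. Therefore
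$$fW_a(t)=fW_a(0)+\eta\sum\frac{f\cdot h_{l-1}}d\,\delta_l,\tag{9}$$
where the sum runs over earlier updates of $W_a$. The transpose has the symmetric expansion. So the Master Theorem applies to training followed by evaluation on $x$.

**Step 3: Types.** Give $e_y$ type $H$ and $o_y$ type $\overline S$. In a pass on a prompt $x$, give the vectors at layer $l$ type $Hx_1\cdots x_l$. Backward passes occur only for $w\in S$, where $Hw=\overline S$, so this is consistent with the definition of $b_L$. If $f$ has type $K$, give $fW_a(0)$ and its hatted variable type $Ka$. For the transpose, use $Ka^{-1}$.

We prove two claims by induction along the computation.

1. Gaussian variables of different types are independent.
2. For each of these typed vectors, $Z^f$ has mean zero and is a function only of the Gaussian variables of its own type. In the odd case, this function is odd.

The claims hold initially. They imply that $\mathbb EZ^fZ^{f'}=0$ whenever the types differ.

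The map $K\mapsto Ka^{\pm1}$ is injective. So a new hatted variable is uncorrelated with all Gaussian variables of other types, which preserves the first claim.

Suppose $f$ has type $K$ and $A=W_a(0)$. A correction term in (8) vanishes unless $\hat Z^{f'A^\top}$ has type $K$, which means that $f'$ has type $Ka$. In (9), a coefficient has limit zero unless $h_{l-1}$ has type $K$, in which case $\delta_l$ has type $Ka$. Transposes are treated in the same way.

The activation and its backward map combine only vectors of one type. They preserve oddness in the odd case, and they end with mean subtraction in the centered case. The embedding updates add vectors of matching types. This completes the induction.

If $x\notin\overline S$, its final hidden vector has type $Hx\ne\overline S$. Each logit $h_k\cdot o_y/d$ therefore tends to zero. ∎

## C Proof of Theorem 4.4

In this appendix, constants depend only on $L$ and $\varepsilon$.

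**Step 1: Patterns.** Fold $j$ prompts, and let $P_l$ partition them according to which edge they use at position $l$. The vertices between positions $l$ and $l+1$ are the blocks of the join $P_l\vee P_{l+1}$. Put
$$\chi(P)=\sum_{l=1}^L|P_l|-\sum_{l=1}^{L-1}|P_l\vee P_{l+1}|,$$
where $|\cdot|$ counts blocks. Before folding, $\chi=j$. Each fold removes one edge and at most one vertex, so afterwards $\chi\le j$.

A *pattern* on $j$ points is a tuple of partitions with $\chi\le j$ that is *connected*, meaning that $P_1\vee\dots\vee P_L$ has one block. Let $o$ be its total number of singleton blocks, and let $s=\sum_l\sum_{A\in P_l}(|A|-2)_+$.

Prompts *realize* a pattern if, for each $l$, the prompts in each block of $P_l$ agree at position $l$. For independent uniform prompts, this has probability
$$N^{-jL+\sum_l|P_l|}=N^{-(jL+s-o)/2}.\tag{10}$$

**Step 2: Counting tuples of perfect matchings.** Let $P_1,\dots,P_L$ be a connected tuple of perfect matchings on $2n$ points. There are $(2n-1)!!$ choices of $P_1$. Number its pairs by $[n]$ in a fixed way.

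Given a numbering of $P_l$, the alternating cycles of $P_l\cup P_{l+1}$ partition $[n]$. On a block of size $k$, there are $2^{k-1}(k-1)!$ choices of $P_{l+1}$. Number the new pairs by the same block, again in a fixed way.

A $k$-set has $(k-1)!$ cyclic orders. So the number of connected tuples with $\chi=2n-1+\delta$ is
$$(2n-1)!!\;2^{n-1+\delta}\,T(n,\delta).$$
Here $T(n,\delta)$ counts the transitive tuples of permutations $\pi_1,\dots,\pi_{L-1}$ of $[n]$ with $\sum_l(n-\operatorname{cyc}\pi_l)=n-1+\delta$.

The incidence graph between points and cycles is connected and has cyclomatic number $\delta$, so $\delta\ge0$. If $\delta>0$, choose an incidence on a circuit and remove that point from that cycle, making it a fixed point. This preserves transitivity, lowers $\delta$ by one, and can be undone in at most $Ln^2$ ways. Thus $T(n,\delta)\le(Ln^2)^\delta T(n,0)$.

For $\delta=0$, the incidence graph is a tree, and the count is the classical enumeration of cacti (Goulden and Jackson, 1992). Root the tree at a point. A cycle through a given point is an ordered list of further points, each lying on one cycle of each of the other $L-2$ permutations. The rooted exponential generating function is therefore
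$$t(1-Y)^{-(L-1)}=\frac Y{1-Y},\qquad\text{where }Y=t(1-Y)^{-(L-2)}.$$
Lagrange inversion gives $T(n,0)=(n-1)!\,\kappa_n$, where
$$\kappa_n=\frac1n\binom{(L-1)n}{n-1},\qquad\kappa_n\le\gamma^n,\qquad\kappa_n=\gamma^{n-o(n)}.$$
Call the tuples with $\delta=0$ *tight*. There are exactly $(2n-1)!\,\kappa_n$ of them.

**Step 3: Counting all patterns.** We claim that the number of patterns on $j$ points with given $s,o$ is at most
$$j!\,\gamma^{j/2}(2j)^{C(s+o+1)}.\tag{11}$$

If $j$ is odd, add an isolated point, so that there are $2n$ points. A *move* transfers one point, in one partition, to another block or to a new block. It changes $\chi$ and the number of components by $O(1)$, and it can be undone in $O(n^2)$ ways.

Split off the excess points of large blocks and pair up the singletons. After $O(s+o+1)$ moves, every partition is a perfect matching, and there are $O(s+o+1)$ components. Exchanging partners between two $P_1$-pairs in different components joins those components, because each pair lies on an alternating cycle of $P_1\cup P_2$. After another $O(s+o+1)$ moves, the tuple is connected and has $\delta=O(s+o+1)$. Step 2 now gives (11).

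**Step 4: Below the threshold, identifications have small witnesses.** Let $\vartheta=m/m^*\le1-\varepsilon$ and $J=\lceil\log^2N\rceil$.

We first record a deletion property. Suppose that one edge of a prompt $w$ is shared with no other prompt in $\Gamma(I)$. That edge takes part in no fold, so it can be deleted before folding. The rest of $w$ consists of two paths hanging from the source and the sink. Folding a hanging path into a folded graph only traces existing edges and leaves a hanging remainder. So deleting the edge from $\Gamma(I)$ leaves $\Gamma(I\setminus w)$ with at most two hanging paths attached.

If two training prompts share a vertex of $\Gamma(S)$, a *witness* is a sublist containing both in whose folded graph they already share that vertex. For an interior vertex, a smallest witness is connected, since components fold independently. By the deletion property, only the two given prompts can have unshared edges in it. So it realizes a pattern with $o\le2L$.

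Suppose that some smallest witness has size at least $J$. In a fixed folding sequence, take the first fold that creates such an identification. That identification follows from three earlier ones: one at the common endpoint of the two folded edges, and one at each of the two vertices being merged. The union of their witnesses has size below $3J$. Hence some smallest witness has size in $[J,3J]$.

By (10) and (11), the probability of this event is at most
$$\sum_{j=J}^{3J}\ \sum_{o\le2L}\ \sum_{s\ge0}\vartheta^j(2j)^{C(s+o+1)}N^{(o-s)/2}\le\vartheta^JN^{O(1)}=N^{-\omega(1)}.$$

**Step 5: Proof of (a).** Let $x$ be an independent uniform prompt. Suppose that $x\in\overline S$ and that all smallest witnesses have size below $J$. The path of $x$ uses $L$ edges and $L-1$ vertex identifications. So $x\in\overline I$ for some sublist $I$ of size at most $LJ$.

Choose such an $I$ of minimum size. The folded graph of $I$ together with $x$ is again $\Gamma(I)$. By minimality, its pattern is connected. It also has $o=0$, by the deletion property, since a source-to-sink path cannot use a hanging path. Therefore
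$$\Pr[x\in\overline S]\le N^{-\omega(1)}+\sum_{j\le LJ+1}\ \sum_{s\ge0}\binom m{j-1}j!\,\gamma^{j/2}(2j)^{C(s+1)}N^{-(jL+s)/2}.$$
The sum over $s$ is geometric with ratio $o(1)$. The double sum is thus at most
$$\frac2{m^*}\sum_{j\ge2}j\,\vartheta^{j-1}(2j)^C=O(1/m^*).$$
Multiplying by $N^L$ proves (a).

**Step 6: Tight patterns give cancellations.** Suppose that $2n$ prompts, one of which is $x$, realize a tight pattern. Build a labeled graph whose edges are the pairs of all the $P_l$. Its interior vertices are the blocks of the joins $P_l\vee P_{l+1}$. Give each $P_1$-pair its own source and each $P_L$-pair its own sink. This graph is connected, and $\chi=2n-1$ says that it has one more vertex than edges. So it is a tree.

Walk forward along $x$, backward along its $P_L$-partner, forward along that prompt's $P_1$-partner, and so on. The walk closes after using $x$ exactly once. A closed walk in a tree has trivial label in the free group. Hence $x$ lies in the closure of the other prompts.

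**Step 7: Above the threshold, the closure is large.** Let $S_1$ consist of the first $m_1=\lceil(1+\varepsilon/2)m^*\rceil$ prompts, and let $n=\lceil\sqrt{\log N}\rceil$.

A *certificate* is a set of $2n-1$ indices of $S_1$, together with a tight pattern on these indices and a placeholder $*$, such that all pairs not containing $*$ are realized. The $P_l$-partner of $*$ is its *free end* at position $l$. The letters of the free ends spell its *output*, which lies in $\overline{S_1}$ by Step 6. The number $Z$ of certificates satisfies
$$\mathbb EZ=\binom{m_1}{2n-1}(2n-1)!\,\kappa_nN^{-(n-1)L}=e^{\Omega(n)}N^{L/2}.$$

We now count ordered pairs of certificates. They have $n^{O(n)}=N^{o(1)}$ possible shapes. Suppose a shape uses $j$ indices, and its required equalities leave $k_l$ classes at position $l$. Its expected count is at most $N^{\sum_le_l+o(1)}$, where $e_l=k_l-j/2$.

A singleton class contributes $1/2$ to $e_l$, a pair contributes zero, and a larger class contributes a negative amount. Only free ends can be singletons. This gives three estimates.

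1. *Pairs sharing an index have expected count at most $N^{L-1/2+o(1)}$.* Each $e_l$ is at most 1. If equality held for every $l$, each shared index would have the same partners in both certificates, and none of them would be $*$. The shared indices would then be disconnected from $*$, a contradiction.

2. *Distinct certificates with equal outputs have expected count at most $N^{L/2-1/2+o(1)}$.* The two free ends at each position now lie in one class, so $e_l\le1/2$. Equality for every $l$ would force the free ends to coincide, and each shared index to have the same partners in both certificates. By connectivity, the certificates would be equal.

3. *Pairs whose outputs have the same first letter have expected count at most $N^{L-1+o(1)}$.* Here $e_1\le1/2$. If $e_1\le0$, the sum is at most $L-1$. If $e_1=1/2$, then $j$ is odd, so every $e_l\le1/2$, and the sum is at most $L/2\le L-1$.

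Certificates on disjoint index sets are independent. So the first estimate and Chebyshev's inequality give $Z\ge\mathbb EZ/2$ with high probability.

Discard duplicate outputs, and discard all certificates whose first letter is used by more than $N^{L/2-3/4}$ certificates. By the other two estimates and Markov's inequality, only $o(N^{L/2})$ certificates are discarded, with high probability. Thus $\overline{S_1}$ contains a set $\mathcal D$ of at least $N^{L/2}\log^5N$ prompts, in which each first letter occurs at most $N^{L/2-3/4}$ times.

**Step 8: Proof of (b).** We use induction on $L$. By Poissonization, the remaining training prompts contain, with high probability, two sets $S_2,S_3$ that are independent of each other and of $S_1$. Each includes every prompt independently with probability $p=cN^{-L/2}$.

Consider the vertices of $\Gamma(S_1)$ immediately after position 1. Vertex $i$ has a set $A_i$ of incoming letters and a set $B_i$ of suffixes leading to the sink. Since the graph is folded, the $A_i$ are disjoint, and so are the $B_i$. By Step 7,
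$$\sum_i|A_i|\min\big(|B_i|,N^{L/2-3/4}\big)\ge|\mathcal D|.$$

Group the vertices by the dyadic sizes of the two factors. Some group of $h$ vertices has $|A_i|\ge a$ and $|B_i|\ge b$, where $b\le N^{L/2-3/4}$ and $hab\ge N^{L/2}\log^2N$. In particular, $ha\ge N^{3/4}$.

A prompt of $S_2$ in $A_i\times B_{i'}$ merges vertices $i$ and $i'$. These events are independent for different pairs, and each has probability at least $1-e^{-pab}$. The probability that they fail to connect the group is at most
$$\sum_{1\le k\le h/2}\binom hk e^{-pab\,k(h-k)}\le\sum_{k\ge1}\big(Ne^{-(c/2)\log^2N}\big)^k=o(1).$$
So, with high probability, a set $A$ of at least $N^{3/4}$ first letters now leads to a single vertex.

Let $B'$ be the set of suffixes that follow a letter of $A$ in $S_3$. It contains each word of length $L-1$ independently with probability $\Omega(N^{3/4-L/2})$. Its expected size is $\Omega(N^{(L-1)/2+1/4})$.

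With high probability, $\overline{B'}$ contains all of $[N]^{L-1}$. For $L\ge4$, this is the induction hypothesis. For $L=3$, view $B'$ as a random bipartite graph with edge probability $\Omega(N^{-3/4})$. This graph is connected with high probability, and a path between its two sides is an alternating product of the required form.

Fix $a_0\in A$. Then $a_0z\in\overline S$ for every $z\in B'$. Since $\overline S$ is closed under alternating products, $a_0z\in\overline S$ for every suffix $z$.

Finally, with high probability every first letter $a'$ begins some training prompt $a'z'$. For any suffix $z$,
$$a'z=(a'z')(a_0z')^{-1}(a_0z)\in\overline S.$$
This proves (b). ∎
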